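# A Short Proof of the PAC Guarantee for the IncMine Itemset Miner

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the guarantee of Quadrana, Bifet, and Gavaldà for IncMine, an algorithm that mines frequent closed itemsets over a sliding window. The setting is theirs: independent transactions whose distribution is constant over the window. The proof rests on the fact that an itemset meeting the relaxed support threshold in each batch separately is never dropped, so the increasing sequence of thresholds need not be analyzed. We obtain the original constants for every window of at least three batches, with an itemset represented in the output by its closure. Both qualifications are shown to be necessary.

**Keywords:** Data streams, closed itemsets, sliding windows, PAC analysis, IncMine

## 1 Introduction

IncMine, due to Cheng, Ke, and Ng [2], saves memory by dropping itemsets that look unlikely to become frequent. Quadrana, Bifet, and Gavaldà [4] showed that this is safe on a stream of independent, identically distributed transactions, for suitable parameters. An itemset whose probability is somewhat above the support threshold is likely to be reported, and one somewhat below it is not.

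The main work in their proof concerns the increasing sequence of thresholds that IncMine uses. They compare each prefix of the window with its own threshold and obtain a different Chernoff exponent for each prefix length. These exponents form a cubic function of the length, whose minimum they locate by studying its derivative.

This note removes that part of the argument. IncMine drops an itemset only when it fails *all* of its tests, and one test looks at the latest batch alone. It is therefore enough that the itemset meets the lowest threshold in each batch and is frequent in the whole window. The batches are identically distributed, so only two tail probabilities have to be estimated. There is nothing to minimize, and the formula for the thresholds is never used.

We keep the constants of [4] and make two of its conventions explicit. Its assumption that batches are much shorter than the window becomes "at least three batches per window". Also, since the output contains only closed itemsets, a non-closed itemset is reported through its closure.

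## 2 Background

We first fix notation and then review the closest earlier work.

### 2.1 Frequent and closed itemsets

Itemsets and transactions are subsets of a finite set of items. The *relative support* $rsupp(X,S)$ is the fraction of transactions in a collection $S$ that contain $X$. For a distribution $D$, $rsupp(X,D)$ is the probability that a transaction drawn from $D$ contains $X$. We call $X$ *$\sigma$-frequent* in $S$ if $rsupp(X,S)\ge\sigma$.

The *closure* $\overline X$ of $X$ in $S$ is the largest itemset contained in exactly the same transactions of $S$ as $X$. Thus $X$ and $\overline X$ have equal supports in every part of $S$. An itemset is *closed* if $X=\overline X$, and an *FCI* is a $\sigma$-frequent closed itemset.

### 2.2 Earlier analyses

Toivonen [5] mines a sample at a lowered threshold and uses a tail bound to show that a frequent itemset is rarely missed. We apply his idea to each batch. Yu *et al.* [7] use Chernoff bounds to control false negatives on streams, and Wong and Fu [6] use them for top-$K$ itemsets, including over sliding windows. These works analyze other algorithms.

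IncMine is described in the textbook [1, Chapter 10], but the only proof of its guarantee that we know is that of [4]. We share with that proof the use of tail bounds and a union bound, and our argument for false positives is essentially the same. The difference lies in the event used to exclude false negatives. Our tail bound, Lemma 1, is classical (compare [3, Section 2.1]), and we prove it only for completeness.

## 3 IncMine

We analyze the transaction-sensitive version of IncMine, as specified in [4, Section 3]. As in [4], the data structures that implement the specification play no role.

Transactions are processed in batches of size $B$. The window holds the last $m$ batches, that is, $W=mB$ transactions. The parameters are a minimum support $\sigma\in(0,1]$ and a relaxation $r\in[0,1]$, which defines

$$r(k)=r+(1-r)\frac{k-1}{m-1},\qquad k=1,\dots,m.$$

An itemset *passes test $k$* if it is $r(k)\sigma$-frequent in the latest $k$ batches taken together. The algorithm obeys two rules.

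- **Dropping.** At the end of a batch, an itemset may be dropped as non-promising, or refused admission, only if it fails all of the tests $1,\dots,m-1$.
- **Output.** At the end of a batch, say at time $t$, the output $O_t$ consists of the FCIs of the window that were not dropped or refused at any of the window's $m$ batch ends.

Our proof uses the dropping rule only through test 1: *an itemset that is $r\sigma$-frequent in the latest batch is kept.*

## 4 Analysis of IncMine

At each time $i$, one transaction is drawn from a distribution $D_i$, independently of the others. Closures below are taken in the current window.

**Theorem 1** (Quadrana, Bifet, and Gavaldà [4]). *Let $W=mB$ with $m\ge3$. Let $t$ be the end of a batch, and suppose that $D_{t-W+1}=\dots=D_t$. Let $\delta\in(0,1)$, and suppose that*

$$\varepsilon\ge\sqrt{\frac{3}{\sigma W}\ln\frac{W}{\delta B}}\qquad\text{and}\qquad 0\le r\le1-\sqrt{\frac{2}{\sigma B}\ln\frac{W}{\delta B}}.$$

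*Then the following hold for each itemset $X$.*

1. *If $rsupp(X,D_t)\le(1-\varepsilon)\sigma$, then with probability at least $1-\delta$ neither $X$ nor any superset of $X$ belongs to $O_t$.*
2. *If $rsupp(X,D_t)\ge(1+\varepsilon)\sigma$, then with probability at least $1-\delta$ we have $\overline X\in O_t$. On this event, $X$ itself belongs to $O_t$ whenever it is closed.*

In [4], part (2) is written with $X$ in place of $\overline X$. The identification of the two is unavoidable: if items $x$ and $y$ always occur together, then $\{x\}$ is never closed, however frequent it is. The condition $m\ge3$ is the precise form of the assumption $B\ll W$ made in [4]. We show at the end of the Appendix that part (2) is false for $m=1$ and $m=2$.

The appendix of [4] reasons with a survival condition on prefixes of the window, rather than with the dropping rule above, and it also introduces the slightly higher thresholds $r+(1-r)k/m$. A reader may prefer to take that condition as the definition of the algorithm. The following proposition covers this reading, for either sequence of thresholds. It is not needed for Theorem 1, and its proof also avoids minimization.

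**Proposition 2.** *Fix thresholds $\rho(k)\le r+(1-r)k/m$. Redefine $O_t$ as the set of FCIs of the window that are $\rho(k)\sigma$-frequent in its oldest $k$ batches taken together, for every $k=1,\dots,m$. Under the hypotheses of Theorem 1, both of its conclusions still hold.*

The proofs are in the Appendix.

## 5 Conclusions

Each condition in Theorem 1 has a direct meaning. The condition on $\varepsilon$ makes the window a reliable sample at threshold $\sigma$, and the condition on $r$ makes every batch a reliable sample at threshold $r\sigma$. Under the rules of Section 3 nothing more is needed, so the theorem remains true for arbitrary values of $r(2),\dots,r(m)$.

## Appendix: Proof of Theorem 1

We use one classical bound for both tails.

**Lemma 1** (Chernoff–Bernstein). *Let $F$ be the fraction of successes in $n$ independent trials with success probability $p$, and let $u>0$, $v\ge0$. The quantity*

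$$\exp\left(-\sigma n\,\frac{3(u-v)^2}{4u+2v}\right)$$

*is an upper bound on $\Pr[F\ge v\sigma]$ if $p\le u\sigma\le v\sigma$, and on $\Pr[F<v\sigma]$ if $p\ge u\sigma\ge v\sigma$.*

*Proof.* The case $v=0$ is trivial. Otherwise put $z=v/u$. In both cases the event implies $z^{nF}\ge z^{nv\sigma}$, and $p(z-1)\le\sigma(v-u)$. By Markov's inequality, the probability is at most $z^{-nv\sigma}(1+p(z-1))^n\le e^{-\sigma nh}$, where

$$h=v\ln\frac vu-v+u=(v-u)^2\int_0^1\frac{1-s}{u+s(v-u)}\,ds\ \ge\ \frac{(v-u)^2}{2\,(u+(v-u)/3)}.$$

The last step is Jensen's inequality for the density $2(1-s)$, whose mean is $1/3$. ∎

*Proof of Theorem 1.* Put

$$\Lambda=\ln\frac m\delta>1,\qquad a=\sqrt{\frac{2\Lambda}{\sigma B}},\qquad c=\sqrt{\frac3{2m}}<\frac34.$$

The hypotheses read $\varepsilon\ge ac$ and $0\le r\le1-a$. Decreasing $\varepsilon$ only weakens the assumptions on $X$, so we may take $\varepsilon=ac$. Then $\varepsilon\le c<3/4$ and $\varepsilon^2\sigma W=3\Lambda$. Let $F$ be the relative support of $X$ in the window, and $F_j$ its relative support in the $j$-th batch.

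For (1), a superset of $X$, or $X$ itself, can be output only if $F\ge\sigma$. Lemma 1 with $(u,v)=(1-\varepsilon,1)$ gives

$$\Pr[F\ge\sigma]\le\exp\left(-\frac{9\Lambda}{6-4\varepsilon}\right)\le e^{-\Lambda}\le\delta.$$

For (2), suppose that $F\ge\sigma$ and that $F_j\ge r\sigma$ for every $j$. Then $\overline X$ is an FCI of the window and passes test 1 at each of its batch ends. Hence $\overline X\in O_t$.

It remains to bound the probability that one of these conditions fails. Lemma 1 with $(u,v)=(1+\varepsilon,1)$ gives

$$\Pr[F<\sigma]\le\exp\left(-\frac{9\Lambda}{6+4\varepsilon}\right)\le e^{-\Lambda}=\frac\delta m.\tag{$*$}$$

With $(u,v)=(1+\varepsilon,1-a)$ we have $v\ge r$, $u-v=a(1+c)$, and $4u+2v\le6(1+c)$. So the lemma gives

$$\Pr[F_j<r\sigma]\le e^{-(1+c)\Lambda}\le\frac\delta m\cdot\frac1{1+c}.$$

By the union bound,

$$\Pr[\overline X\notin O_t]\le\frac\delta m+\frac\delta{1+c}\le\delta,$$

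because $c\ge1/(m-1)$ for $m\ge3$. ∎

### The prefix formulation

*Proof of Proposition 2.* Keep the notation above. Part (1) is unchanged. For (2), by $(*)$ and the union bound, it suffices to show that $X$ fails the condition on the oldest $k$ batches with probability at most $e^{-\Lambda}$, for each $1\le k<m$.

Put $w=1-k/m$, so that $\rho(k)\le1-aw$. Lemma 1 with $(u,v)=(1+\varepsilon,1-aw)$ bounds this probability by $\exp\big(-\Lambda\,k(c+w)^2/(1+2c/3)\big)$. Since $kw\ge1-1/m$,

$$k(c+w)^2=kw(w+2c)+\frac{3k}{2m}\ \ge\ \Big(1-\frac1m\Big)(1+2c)\ \ge\ 1+\frac{2c}3.$$

As $1/m=2c^2/3$, the last inequality says $c+2c^2\le2$, which holds for $c<3/4$. ∎

### Why three batches are needed

Let $m\in\{1,2\}$, let $c=\sqrt{3/(2m)}$, and let $s$ be a large integer. Take

$$\sigma=s/W,\qquad r=0,\qquad\varepsilon=c,\qquad\delta=me^{-s/(2m)},\qquad rsupp(X,D_t)=(1+c)\sigma.$$

The conditions on $\varepsilon$ and $r$ in Theorem 1 hold with equality. As $W\to\infty$, the number of window transactions containing $X$ converges in distribution to a Poisson variable of mean $(1+c)s$. By Stirling's formula, this variable equals $s-1$ with probability

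$$\exp\big(-s\,(c-\ln(1+c))+O(\ln s)\big).$$

Now $c-\ln(1+c)$ is below $0.426$ for $m=1$ and below $0.243$ for $m=2$, so in both cases it is below $1/(2m)$. Choosing first $s$ and then $W$ large enough, $X$ is infrequent in the window with probability greater than $\delta$. On that event neither $X$ nor $\overline X$ is output, whatever the dropping rule.
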